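# When Can a Partial Roll-out Predict the Launch? A Sharp Criterion under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms decide whether to treat everyone after a roll-out that has treated only a fraction $p<1$ of their units. We determine exactly when this extrapolation is possible if neither the interference network nor the outcome model is known. Suppose that interactions among $k$ or more treatments carry average weight at most $e^{-\varphi(k)}$. This holds, for instance, if outcomes lie in $[0,1]$ and at most that fraction of units has $k$ or more neighbors. We prove that the total treatment effect can be estimated consistently if and only if
$$\sum_k\sqrt{\varphi(k)/k^3}=\infty .$$
The criterion does not involve $p$, and it places the boundary near the tail $\exp(-k/\log^2k)$. When it fails, no roll-out succeeds, even an adaptive one with noiseless unit-level data and arbitrarily many periods. We also find the exact minimax exponent for exponential tails, a sharp rate formula for regular tails between exponential and the boundary, and a necessary and sufficient condition for learning across competing model classes. One model selection procedure attains all the upper bounds.

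## 1 Introduction

A roll-out exposes more and more units to a treatment and stops at a budget, often 50%. The launch decision depends on what would happen at 100%. Under interference, no period of the experiment shows that outcome for any unit, so the analyst must extrapolate.

Boyarsky, Namkoong and Pouget-Abadie (2023) proposed using the roll-out itself to choose the model that carries the extrapolation. Their Leave-One-Period-Out method is supported by simulations, and their guarantees apply to a correctly specified linear model. They point out that a response appearing only at 51% would defeat their procedures, and they leave open a theory of model selection under misspecification.

Both points lead to one question: how nearly correct must simple models be for a partial roll-out to determine the launch effect? We answer it. We measure misspecification by the weight $e^{-\varphi(k)}$ that is lost when all interactions among $k$ or more treatments are dropped. Nothing is assumed about which units interact or about the form of their interactions.

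Our main result is that the total treatment effect is learnable exactly when
$$
\sum_{k\ge1}\sqrt{\frac{\varphi(k)}{k^3}}=\infty. \tag{Q}
$$
Under (Q), every positive budget suffices. Without (Q), no budget below 100% suffices. In that case a sparse network of monotone threshold responses can produce exactly the data of a linear one-neighbor model while having a different launch effect.

We then find the minimax error $R_N$ for $N$ units. For exponential tails it is $N^{-\omega/2+o(1)}$, where $\omega$ is a harmonic measure in an ellipse. For regular subexponential tails satisfying (Q), it obeys
$$
\int_{\log(1/R_N)}^{\log N}\sqrt{\frac{2\varphi(k)}{k^3}}\,dk\;\longrightarrow\;\pi\arccos\sqrt p .
$$
Finally, one procedure can be consistent on each of a list of candidate classes if and only if every pair passes (Q) jointly. For nested candidates, selection costs nothing in our error bound.

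Section 2 defines the designs and the model classes. Section 3 gives the selection procedure, Section 4 states the main theorems, and Section 5 discusses their scope. Proofs are in the appendices.

### Related work

Causal effects cannot be estimated under arbitrary interference (Basse and Airoldi, 2018). With a known network, Leung (2022) allows interference that decays with distance, and Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theories.

The closest work is Cortez, Eichhorn and Yu (2022). They observe that, for outcomes of known polynomial degree, the mean outcome is a polynomial in the treated fraction. It can then be extrapolated without knowing the network. Cortez-Rodriguez, Eichhorn and Yu (2025) reduce the variance with a two-stage design. We use the same mean curve, but allow unbounded degree and prove matching lower bounds against all roll-outs and estimators.

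Han, Li, Mao and Wu (2023) use roll-outs to detect interference. Gao, Harshaw, Sävje and Wang (2026) show that exposure mappings cannot be tested uniformly from a single assignment. Our negative results allow any number of nested assignments and concern the launch effect itself.

Our analytic tools come from the theory of quasi-analytic functions. The scale-by-scale propagation of smallness follows Beurling (1989); see also Borichev, Nazarov and Sodin (2004). Beurling's criterion for polynomial approximation gives the sufficient condition $\sum\varphi(k)/k^2=\infty$, which is strictly stronger than (Q). The difference arises because a degree-$k$ polynomial with bounded Bernstein coefficients behaves like one of degree $\sqrt k$. This phenomenon is known in the study of Bernoulli factories, where exponential tails correspond to analyticity (Nacu and Peres, 2005) and power tails to finite smoothness (Holtz, Nazarov and Peres, 2011; Taylor, 2026). Taylor also realizes signed corrections by mixtures, as we do in Lemma 3.

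Our lower bounds adapt the infinite products of Ingham (1934), the extremal functions of Logan (1988), and Mandelbrojt's (1940) idea of splitting a function into two quasi-analytic parts. Expressing risk through a modulus of continuity follows Donoho and Liu (1991). Harmonic measure is a familiar exponent in analytic continuation (Trefethen, 2020), and was recently used for treatment effects without overlap (*Extrapolation beyond overlap*, 2026). To our knowledge, the criterion (Q) for roll-outs and the minimax results below are new.

## 2 Setting

A population consists of fixed functions $Y_i:\{0,1\}^N\to\mathbb R$ for $i\in[N]$. Write $\bar Y=N^{-1}\sum_iY_i$ and $|z|=\sum_jz_j$. The estimand is
$$
\mathrm{TTE}=\bar Y(\mathbf 1)-\bar Y(\mathbf 0).
$$
The constants $p\in(0,1)$, $D>0$ and $\sigma\ge0$ are fixed throughout.

**Definition 1 (Roll-outs).** A roll-out with budget $p$ is a finite sequence of assignments $Z^0\le Z^1\le\dots\le Z^T$ with $|Z^T|\le pN$. In period $t$ the experimenter observes $Y_i^t=Y_i(Z^t)+\epsilon_{i,t}$ for every $i$. Each assignment, and the decision to stop, may depend on all earlier observations and on external randomization.

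The noise array has a fixed law, independent of the population and of the external randomization. We assume $\mathbb E\exp(\lambda\sum_i\epsilon_{i,t})\le\exp(\lambda^2\sigma^2N/2)$ for all $t$ and $\lambda\in\mathbb R$. Dependence across periods is unrestricted, and the noise may be zero.

**Definition 2 (Interference profiles).** A *profile* is a nondecreasing function $\varphi:[1,\infty)\to[0,\infty)$. The class $\mathcal Y_N(\varphi)$ consists of the populations with the following two properties.

First, there is a representation
$$
Y_i(z)=\alpha_i+\sum_{\emptyset\ne S\subseteq[N]}g_{i,S}(z_S),\qquad g_{i,S}(\mathbf 0)=0,
$$
such that
$$
\frac1N\sum_i\sum_{|S|\ge k}\|g_{i,S}\|_\infty\le e^{-\varphi(k)}\qquad(k=1,2,\dots). \tag{1}
$$
Second, if $\Delta_j$ is the largest change in $\bar Y$ caused by switching $z_j$ alone, then
$$
\sum_j\Delta_j^2\le D/N. \tag{2}
$$

Every population has such representations, so the content of (1) is the decay of the tail. The experimenter does not know the representation. Condition (2) prevents a few treatments from controlling the average. A constant factor on the right of (1) can be removed by rescaling the outcomes.

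**Example 1 (Arbitrary responses on an unknown graph).** Let $Y_i\in[0,1]$ depend in any way on the treatments in a neighborhood $\mathcal G(i)$. Use one term per unit. Then (1) holds if at most a fraction $e^{-\varphi(k)}$ of units have $|\mathcal G(i)|\ge k$. Condition (2) holds if the mean squared out-degree is at most $D$.

**Example 2 (Decaying spillovers).** Suppose $Y_i$ is uniformly within $\eta_r$ of a function of the treatments in the ball of radius $r$ about $i$, where $\eta_r\downarrow0$ and the ball has at most $n_r$ units. Set the treatments outside each ball to zero and telescope over $r$. For $k>n_r$, the left side of (1) is then at most $4\sum_{r'\ge r}\eta_{r'}$.

**Example 3 (Dense marketplaces).** Let $Y_i(z)=\alpha_i+\sum_{l\ge1}c_{i,l}(\sum_jW_{ij}z_j)^l$ with $\sum_j|W_{ij}|\le1$. Expanding the powers bounds the left side of (1) by $N^{-1}\sum_i\sum_{l\ge k}|c_{i,l}|$, however dense $W$ is. Linear-in-means models have no terms beyond $k=1$.

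We study the minimax error
$$
R_N(\varphi)=\inf\ \sup_{Y\in\mathcal Y_N(\varphi)}\mathbb E\big|\widehat{\mathrm{TTE}}-\mathrm{TTE}\big|.
$$
The infimum is over all *procedures*, each consisting of a roll-out with budget $p$ and an estimator.

## 3 Model Selection

Let $\mu_Y(q)$ be the expectation of $\bar Y(Z)-\bar Y(\mathbf 0)$ when units are treated independently with probability $q$. Then $\mathrm{TTE}=\mu_Y(1)$.

Write $B_{k,j}(q)=\binom kjq^j(1-q)^{k-j}$. Let $\mathcal C(\varphi)$ be the set of curves
$$
\mu=\sum_{k\ge1}P_k,\qquad P_k=\sum_{j=1}^kb_{k,j}B_{k,j},
$$
whose weights $w_k=\max_j|b_{k,j}|$ satisfy $\sum_{l\ge k}w_l\le e^{-\varphi(k)}$ for all integers $k\ge1$. Let $\mathcal C_L(\varphi)$ be the subset with $P_k=0$ for $k>L$. Both sets are convex and symmetric.

If $Y\in\mathcal Y_N(\varphi)$, then $\mu_Y\in\mathcal C(\varphi)$. To obtain $b_{k,j}$, average $g_{i,S}$ over the vectors with $j$ ones, sum over $|S|=k$, and average over $i$.

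**Proposed method: the first class that fits.** The procedure takes an ordered list of profiles and accepts the first one compatible with the observed period means.

> **Algorithm 1.** *Input:* profiles $\varphi_1,\varphi_2,\dots$
>
> 1. Set $L=\lceil\log^2N\rceil$, $T=4L$, $\delta_N=N^{-1/2}\log N$, and $q_t=p\sin^2\frac{(2t-1)\pi}{4T}$ for $1\le t\le T$.
> 2. Draw independent uniform $U_i\in[0,1]$. Set $Z^0=\mathbf 0$ and $Z_i^t=\mathbf 1\{U_i\le q_t\}$. If $|Z^T|>pN$, treat no one and return $0$.
> 3. Run the roll-out and record $X_t=N^{-1}\sum_i(Y_i^t-Y_i^0)$.
> 4. Find the smallest $r\le N$ for which some $\hat\mu\in\mathcal C_L(\varphi_r)$ satisfies
> $$\max_t|\hat\mu(q_t)-X_t|\le\delta_N+e^{-\varphi_r(L)}.$$
> 5. Return the least value of $\hat\mu(1)$ among these curves, or $0$ if there is no such $r$.

Each candidate requires one linear program with $O(\log^4N)$ variables. The procedure uses no graph and does not need $D$ or $\sigma$.

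Its error is controlled by the modulus
$$
\Omega_\varphi(\delta)=\sup\Big\{|\mu(1)|:\ \mu\in\mathcal C(\varphi),\ \sup_{[0,p]}|\mu|\le\delta\Big\}.
$$
Put $\varphi_{rs}=\min(\varphi_r,\varphi_s)$.

**Proposition 1.** *There is $N_0=N_0(p,D,\sigma)$ such that, for $N\ge N_0$, every list of profiles, every $s\le N$ and every $Y\in\mathcal Y_N(\varphi_s)$, Algorithm 1 satisfies*
$$
\mathbb E\big|\widehat{\mathrm{TTE}}-\mathrm{TTE}\big|\le\frac1N+e^{-\varphi_s(L)}+2\max_{r\le s}\Omega_{\varphi_{rs}}\!\big(2\delta_N+2e^{-\varphi_{rs}(L)}\big).
$$

If $\varphi_1\ge\varphi_2\ge\cdots$, then $\varphi_{rs}=\varphi_s$ for $r\le s$. The bound is then the same as if the correct class had been supplied alone.

## 4 Model Identification and Estimation

### 4.1 Identification from a Partial Roll-out

Our first theorem holds for every profile, with no regularity assumption.

**Theorem 1.** *Let $\varphi$ be a profile and let $p\in(0,1)$.*

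*(a) If (Q) holds, then $R_N(\varphi)\to0$. Algorithm 1 with the single candidate $\varphi$ is uniformly consistent.*

*(b) If (Q) fails, then $\liminf_NR_N(\varphi)>0$. Moreover, for each $N$ there are two distributions over populations, each giving probability at least $0.95$ to $\mathcal Y_N(\varphi)$, such that:*

- *under the first, each outcome is identically zero or equals the treatment of one unit;*
- *under the second, each outcome is identically zero or a monotone threshold function;*
- *every roll-out with budget $p$ has exactly the same data distribution under both;*
- *as $N\to\infty$, their total treatment effects converge in probability to different constants.*

Thus tails $\exp(-k/\log^bk)$ permit consistent estimation if and only if $b\le2$. Power-law, log-normal and stretched-exponential tail bounds do not.

The series has the following heuristic meaning. A unit with $k$ random neighbors can read off the treated fraction to within about $\sqrt{\varphi(k)/k}$, with error probability $e^{-\varphi(k)}$. Given a margin of that width beyond the budget, such units can hide a response, apart from a small leak. Units of degree $2k$ are numerous enough to cancel the leak, but they need a further margin. A response can be hidden completely when these margins have a finite sum over dyadic $k$, which is when (Q) fails.

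All our lower bounds hold within Example 1. Hence every theorem in this section remains true for neighborhood interference with degree tail $e^{-\varphi(k)}$ and mean squared out-degree at most $D$.

For that class, Theorem 1 also measures the value of knowing the graph. With the graph, any tail tending to zero suffices. Under Bernoulli assignment, inverse probability weighting on the units of degree below a fixed $k$ has variance $O(1/N)$ and bias at most $e^{-\varphi(k)}$.

The next result says when competing classes can be handled together.

**Theorem 2.** *Let $\varphi_1,\varphi_2,\dots$ be a finite or countable list of profiles. There is a single sequence of procedures that is uniformly consistent on each $\mathcal Y_N(\varphi_s)$ if and only if $\min(\varphi_r,\varphi_s)$ satisfies (Q) for all $r,s$. In that case Algorithm 1 is such a procedure.*

It is not enough for each candidate to identify the effect separately. Let $n_1=2$ and $n_{j+1}=n_j^2$. Let $\varphi_1(k)$ be the largest $n_j\le k$ with $j$ odd, or zero if there is none. Define $\varphi_2$ in the same way with $j$ even. Each profile equals $k$ at infinitely many integers $k$, so each satisfies (Q). Their minimum is at most $\sqrt k$ and fails (Q). The effect can be learned in either class, but no procedure learns it in both.

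### 4.2 Estimation of the Total Treatment Effect

For $a>0$, consider the ellipse
$$
\mathcal E_a=\{q\in\mathbb C:|q|+|1-q|<e^a\}.
$$
Let $\omega(a,p)\in(0,1)$ be the harmonic measure of $[0,p]$ in $\mathcal E_a\setminus[0,p]$, seen from $1$. Equivalently, it is the probability that planar Brownian motion started at $1$ hits $[0,p]$ before leaving $\mathcal E_a$.

**Theorem 3.** *If $\varphi(k)=ak$, then*
$$
R_N(\varphi)=N^{-\omega(a,p)/2+o(1)}.
$$
*Algorithm 1 with the candidates $\varphi_r(k)=k\sqrt N/r$ attains this rate simultaneously for all $a>0$.*

For heavier tails, call a profile *regular* if $\ell(k)=\sqrt{2\varphi(k)/k}$ is positive, continuous and nonincreasing, tends to zero, and satisfies $\ell(2k)/\ell(k)\to1$.

**Theorem 4.** *If $\varphi$ is regular and satisfies (Q), then*
$$
\lim_{N\to\infty}\int_{\log(1/R_N(\varphi))}^{\log N}\sqrt{\frac{2\varphi(k)}{k^3}}\,dk=\pi\arccos\sqrt p .
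$$
*The same limit holds for the worst-case error of Algorithm 1 with the single candidate $\varphi$.*

Put $c_p=(\pi/\sqrt2)\arccos\sqrt p$. Evaluating the integral and combining the theorems gives the following table.

| Profile $\varphi(k)$ | $\log(1/R_N)$ |
|---|---|
| $ak$ | $(\omega(a,p)/2+o(1))\log N$ |
| $k/(b+\log k)^b$, $0<b<2$ | $\log N\cdot\exp\{-(c_p+o(1))(\log\log N)^{b/2}\}$ |
| $k/(2+\log k)^2$ | $(\log N)^{e^{-c_p}+o(1)}$ |
| $k/(b+\log k)^b$, $b>2$ | bounded |

For a 50% roll-out, the exponent in the third row is $e^{-\pi^2/(4\sqrt2)}\approx0.175$.

## 5 Discussion

### 5.1 Practical Considerations

Accurate prediction of held-out periods cannot by itself justify an estimate of the launch effect. The two distributions in Theorem 1(b) give every validation statistic the same law. This includes Leave-One-Period-Out applied to candidate graphs chosen independently of the population.

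The justification must therefore come from outside the experiment. A tail bound satisfying (Q) is one source. Reliable knowledge of the true graph or of the response functions is another, and our lower bounds do not cover an analyst who has it.

When the tail bound is the only structural information, period means from a fixed schedule already achieve the rates in Theorems 3 and 4. Adaptive scheduling, targeting and unit-level records do not improve those rates.

### 5.2 Future Directions

Our model allows arbitrary unit baselines, but it excludes carryover and unknown common time trends. The procedure uses $O(\log^2N)$ periods, and we have not determined the best error with fewer. The rates are sharp on the logarithmic scales stated, and lower-order factors remain open. When (Q) fails, it would also be useful to know the exact size of the error that remains as $N\to\infty$.

## Appendix A. Roll-out Curves and the Distribution of Roll-out Data

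We substitute $q=\sin^2(\theta/2)$ and put $\theta_p=2\arcsin\sqrt p$. The budget covers $[-\theta_p,\theta_p]$, and the launch is at $\theta=\pi$. For complex $\theta$,
$$
|q|+|1-q|=\cosh(\operatorname{Im}\theta). \tag{3}
$$

We use the two-constants theorem in the following form (Ransford, 1995, §4.3). Suppose a holomorphic function is bounded by $M$ on a domain and by $\delta$ on a segment inside it. Then it is bounded by $\delta^uM^{1-u}$, where $u$ is the harmonic measure of the segment in the slit domain.

### A.1 Propagation of Smallness

For $\mu=\sum_lP_l\in\mathcal C(\varphi)$ and real $k\ge1$, set
$$
f(\theta)=\mu(\sin^2(\theta/2)),\qquad f_k(\theta)=\sum_{l<k}P_l(\sin^2(\theta/2)).
$$
We have $|P_l(q)|\le w_l(|q|+|1-q|)^l$ and $\cosh y\le e^{y^2/2}$. Therefore
$$
|f-f_k|\le e^{-\varphi(k)}\ \text{ on }\mathbb R,\qquad
|f_k|\le\sum_{l<k}w_le^{ly^2/2}\ \text{ on }\{|\operatorname{Im}\theta|\le y\}. \tag{4}
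$$

**Lemma 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<y\le A$ and $G,H\ge0$. Suppose $F$ is entire, $|F|\le e^G$ on $\{|\operatorname{Im}\theta|\le y\}$, and $|F|\le e^{-H}$ on $[-A,A]$. Then for every $x\ge0$,*
$$
|F|\le\exp\big(G-c_0He^{-\pi x/(2y)}\big)\quad\text{on }[-A-x,A+x].
$$

*Proof.* By symmetry it suffices to treat points to the right of $A$. Translate $A$ to $0$ and rescale so that $y=1$. Let $u$ be the harmonic measure of $[-1,0]$ in the slit strip, extended by $1$ on the slit. The two-constants theorem gives $\log|F|\le G-Hu$. It remains to show that $u(x)\ge c_0e^{-\pi x/2}$ for $x\ge0$.

On the closed disc of radius $3/4$ about $-1/2$, the function $u$ has a positive minimum. The Green function of the strip with pole $-1/2$ is
$$
\gamma(z)=-\log|\tanh(\pi(z+1/2)/4)|.
$$
It is bounded on the boundary of that disc, and it vanishes on the edges of the strip and at infinity. By the maximum principle, $u\ge c\gamma$ outside the disc for an absolute $c>0$. Finally, $\gamma(x)\ge2e^{-\pi(x+1/2)/2}$. ∎

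### A.2 Realizing a Curve by Threshold Responses

Let $C_m(q)=\cos m\theta$, a polynomial of degree $m$ in $q$. For $k\ge m\ge1$ define
$$
J(k,m)=\sup_{y\ge0}\,(my-k\log\cosh y)=k\sum_{n\ge1}\frac{(m/k)^{2n}}{2n(2n-1)}.
$$
The function $J$ is nonincreasing in $k$ and is at most $m^2/k$. It is asymptotic to $m^2/(2k)$ as $m/k\to0$.

**Lemma 2.** *If $k\ge m$ is an integer and $C_m=\sum_{j=0}^kb_jB_{k,j}$, then $|b_j|\le(k+1)e^{J(k,m)}$.*

*Proof.* We have $|b_0|=|b_k|=1$, so let $0<j<k$ and $r=j/(k-j)$. By (3) and $|\cos m\theta|\le e^{m|\operatorname{Im}\theta|}$,
$$
|C_m(q)|\le e^{J(k,m)}(|q|+|1-q|)^k\qquad(q\in\mathbb C).
$$
Hence the polynomial
$$
\sum_lb_l\binom klw^l=(1+w)^kC_m\Big(\frac w{1+w}\Big)
$$
is bounded by $e^{J(k,m)}(1+r)^k$ on $|w|=r$. Cauchy's estimate gives $|b_j|B_{k,j}(j/k)\le e^{J(k,m)}$. Since $j$ is the mode of $\mathrm{Bin}(k,j/k)$, we have $B_{k,j}(j/k)\ge1/(k+1)$. ∎

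Consider a real expansion $g=\sum_{m\ge0}\hat g_mC_m$, together with a choice of integers $k_m\ge m$ for $m\ge1$. Define its *cost* by
$$
\Gamma_\varphi(g)=\sum_{m\ge1}|\hat g_m|\,k_m^3\exp\{\varphi(k_m)+J(k_m,m)\}.
$$
Fix $\zeta>0$ such that $2\zeta e^{\varphi(1)}+4\zeta/D\le0.05$.

**Lemma 3.** *Suppose $\Gamma_\varphi(g)\le\Gamma$ with $0<\Gamma<\infty$, and set*
$$
\mu(q)=\zeta q+\frac{\zeta}{8\Gamma}\big(g(q)-g(0)\big).
$$
*There is a random population with independent, identically distributed outcome functions $Y_i$, each identically zero or a monotone threshold function with $Y_i(\mathbf 0)=0$, such that:*

*(a) $\mathbb P(Y_i(z)=1)=\mu(|z|/N)$ for every $z$. The function $\mu$ is absolutely continuous, with $\mu'\ge\zeta/2$ almost everywhere and $\mu(1)\le2\zeta$.*

*(b) With probability at least $0.95$, the population meets the degree conditions of Example 1, and so belongs to $\mathcal Y_N(\varphi)$.*

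*(c) Let $V_i\in(0,p]\cup\{\infty\}$ be independent, with $\mathbb P(V_i\le q)=\mu(q)$ for $q\le p$. Replacing $Y_i(z)$ by $\mathbf 1\{V_i\le|z|/N\}$ does not change the data distribution of any roll-out with budget $p$.*

*If $g=0$, every nonzero outcome equals a single treatment.*

*Proof.* A *$(k,j)$-unit* draws $v_1,\dots,v_k$ independently and uniformly from $[N]$ and has outcome $\mathbf 1\{z_{v_1}+\dots+z_{v_k}\ge j\}$. It responds to $z$ with probability $H_{k,j}(|z|/N)$, where $H_{k,j}=\sum_{l\ge j}B_{k,l}$.

Put $M_m=4k_me^{J(k_m,m)}$. Lemma 2 and summation by parts give
$$
C_m-1=\sum_{j=1}^{k_m}d_{m,j}H_{k_m,j},\qquad|d_{m,j}|\le M_m .
$$
Assign types to the units independently, as follows.

- For each $m\ge1$ and $1\le j\le k_m$, choose a $(k_m,j)$-unit with probability $\frac{\zeta}{8\Gamma}(\hat g_md_{m,j}+|\hat g_m|M_m)$. This is nonnegative.
- Choose a $(1,1)$-unit with additional probability $\zeta-\frac{\zeta}{8\Gamma}\sum_m|\hat g_m|M_mk_m$. This lies in $[\zeta/2,\zeta]$.
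- Otherwise let the outcome be identically zero.

The total probability $\pi_m$ attached to index $m$ is at most $(\zeta/\Gamma)|\hat g_m|k_m^2e^{J(k_m,m)}$. Thus
$$
\sum_m\pi_mk_me^{\varphi(k_m)}\le\zeta. \tag{5}
$$
In particular, the nonzero types have total probability at most $2\zeta$. Because $\sum_{j=1}^kH_{k,j}(q)=kq$, the terms involving $M_m$ cancel in the response probability, which is therefore $\mu(|z|/N)$. So $\mu$ is a positive mixture of the increasing polynomials $H_{k,j}$, with weight at least $\zeta/2$ on $H_{1,1}(q)=q$. This proves (a).

Let $K_i$ be the number of draws made by unit $i$, with $K_i=0$ for the zero type. By (5),
$$
\mathbb EK_i\le2\zeta,\qquad\mathbb E\big[e^{\varphi(K_i)};K_i\ge1\big]\le2\zeta e^{\varphi(1)}.
$$
If $N^{-1}\sum_{i:K_i\ge1}e^{\varphi(K_i)}\le1$, then for every $k$ at most a fraction $e^{-\varphi(k)}$ of units have $K_i\ge k$. Each out-degree is binomial with mean at most $2\zeta$, so its second moment is at most $4\zeta$. By Markov's inequality, the probability that either degree condition fails is at most $2\zeta e^{\varphi(1)}+4\zeta/D$. This proves (b).

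For (c), first fix a chain $z^0\le\dots\le z^T$ within the budget. The rows $(Y_i(z^t))_t$ are independent, binary and nondecreasing. Their joint law is therefore determined by the marginals in (a), and it equals the law of the rows $(\mathbf 1\{V_i\le|z^t|/N\})_t$.

Now take an adaptive roll-out and condition on the noise and the external randomization. A sequence $y^0,\dots,y^T$ of noiseless outcome vectors determines the chain $z^0,\dots,z^T$ that the design follows along it. That sequence occurs exactly when $Y(z^t)=y^t$ for all $t$. This event has the same probability under both constructions, which proves (c). ∎

**Lemma 4.** *Let $\Gamma_{\varphi^0}(g^0)\le\Gamma$ and $\Gamma_{\varphi^1}(g^1)\le\Gamma$, and take $\zeta$ small enough for both profiles. Suppose that $g=g^1-g^0$ is continuously differentiable on $[0,p]$, and that*
$$
\sup_{[0,p]}|g'|\le\frac{\Gamma}{\sqrt N},\qquad
\tau:=\frac{\zeta}{8\Gamma}|g(1)-g(0)|\ge\frac{10}{\sqrt N}.
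$$
*Then every procedure has worst-case error at least $0.09\tau$ on $\mathcal Y_N(\varphi^0)\cup\mathcal Y_N(\varphi^1)$.*

*Proof.* Apply Lemma 3 to obtain two random populations, with curves $\mu^0$ and $\mu^1$. Under either, $V_i$ has density at least $\zeta/2$ on $(0,p]$ and mass at least $1/2$ at infinity. The $\chi^2$ divergence between the two laws of $V_i$ is therefore at most
$$
\frac{\zeta^2}{64N}\Big(\frac2\zeta+2\Big)\le\frac{\zeta}{16N}.
$$
So the Kullback–Leibler divergence between the two laws of $(V_1,\dots,V_N)$ is at most $\zeta/16$. By Pinsker's inequality and Lemma 3(c), the two data distributions are within $0.1$ in total variation.

Let $R$ be the worst-case error. Under population $e\in\{0,1\}$, the TTE has mean $\mu^e(1)$ and variance at most $1/(4N)$. Lemma 3(b), Chebyshev's inequality and Markov's inequality give
$$
\mathbb P_e\big(|\widehat{\mathrm{TTE}}-\mu^e(1)|\ge\tau/2\big)\le0.05+\frac4{N\tau^2}+\frac{4R}\tau\le0.09+\frac{4R}{\tau}.
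$$
Since $|\mu^1(1)-\mu^0(1)|=\tau$, these two probabilities sum to at least $0.9$. Hence $R\ge0.09\tau$. ∎

### A.3 Curves That Vanish within the Budget

**Lemma 5.** *Let $F$ be an even entire function of exponential type less than $\pi-\theta_p$. Suppose $F(0)=1$, and that $F\ge0$ and $F(\xi)=O(\xi^{-2})$ on the real line. Then*
$$
g_F=1+2\sum_{m\ge1}(-1)^mF(m)C_m
$$
*vanishes on $[0,p]$, and $g_F(1)\ge1$.*

*Proof.* Let $A$ be the type. By the Paley–Wiener theorem, the Fourier transform of $F$ is supported in $[-A,A]$. It is continuous because $F$ is integrable. By Poisson summation,
$$
g_F(\sin^2(\theta/2))=\sum_{m\in\mathbb Z}F(m)e^{im(\theta-\pi)}
$$
vanishes unless $\theta$ is within $A$ of $\pi+2\pi\mathbb Z$. At $\theta=\pi$ the sum is at least $F(0)=1$. ∎

## Appendix B. Proofs of the Results in Sections 3 and 4

We use two classical inequalities. A trigonometric polynomial of degree $n$ satisfies $\|f'\|_\infty\le n\|f\|_\infty$ (Bernstein). An algebraic polynomial of degree $n$ satisfies
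$$
\sup_{[0,p]}|g'|\le\frac{2n^2}p\sup_{[0,p]}|g|\qquad\text{(Markov).} \tag{6}
$$

### B.1 Proof of Proposition 1

We have $p-q_T=p\sin^2(\pi/(4T))\ge p/(4T^2)$. By Hoeffding's inequality, step 2 aborts with probability at most $\exp(-Np^2/(8T^4))$.

Define $X_t$ by the formula in step 3 whether or not the procedure aborts. McDiarmid's inequality with (2), together with the noise assumption, gives
$$
\mathbb P(|X_t-\mu_Y(q_t)|>\delta_N)\le6e^{-c\log^2N}
$$
for some $c=c(D,\sigma)>0$. So for $N\ge N_0$, with probability at least $1-1/(2N)$, there is no abort and all $T$ deviations are at most $\delta_N$. The error never exceeds $2$, so the complementary event contributes at most $1/N$.

On the good event, the truncation $\mu_{\le L}=\sum_{k\le L}P_k$ of $\mu_Y$ is feasible for candidate $s$. The selected index $r$ is therefore at most $s$. The curve $\nu=(\hat\mu-\mu_{\le L})/2$ belongs to $\mathcal C_L(\varphi_{rs})$, and
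$$
\max_t|\nu(q_t)|\le\delta_N+e^{-\varphi_{rs}(L)}.
$$
The function $\nu(p\sin^2(\theta/2))$ is an even trigonometric polynomial of degree at most $L$. Every $\theta\in[0,\pi]$ is within $\pi/(2T)$ of a node $(2t-1)\pi/(2T)$. Bernstein's inequality gives
$$
\sup_{[0,p]}|\nu|\le\max_t|\nu(q_t)|+\frac\pi8\sup_{[0,p]}|\nu|.
$$
Thus $\sup_{[0,p]}|\nu|\le2\max_t|\nu(q_t)|$. The error is at most $2|\nu(1)|+e^{-\varphi_s(L)}$, and the definition of $\Omega$ finishes the proof. ∎

### B.2 Proof of Theorem 1

**Part (a).** Condition (Q) forces $\varphi\to\infty$. By Proposition 1 it suffices to prove that $\Omega_\varphi(\delta)\to0$ as $\delta\to0$.

Let $K(h)$ be the least integer $k\ge1$ with $\varphi(k)\ge h$. By Tonelli's theorem,
$$
\sum_k\frac{\sqrt{\varphi(k)}}{k^{3/2}}
=\int_0^\infty\frac1{2\sqrt h}\sum_{k\ge K(h)}k^{-3/2}\,dh
\le\frac32\int_0^\infty\frac{dh}{\sqrt{hK(h)}}.
$$
The last integral therefore diverges at infinity. Put
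$$
c=c_0e^{-\pi/2}/2,\qquad\lambda=4/c,\qquad y(h)=\min\big\{\theta_p,\sqrt{ch/K(h)}\big\}.
$$
Since $K$ is nondecreasing, splitting the integral at the powers of $\lambda$ shows that $\sum_jy(\lambda^j)=\infty$.

Suppose $|f|\le e^{-h}$ on $[-A,A]$, where $A\ge\theta_p$ and $h\ge\lambda\log2$. By (4), Lemma 1 applies to $f_{K(h)}$ with $G=ch/2$, $H=h/2$ and $x=y=y(h)$. It bounds $|f_{K(h)}|$ by $e^{-ch/2}$ on the enlarged interval. Hence
$$
|f|\le e^{-ch/2}+e^{-h}\le e^{-h/\lambda}\quad\text{on }[-A-y(h),A+y(h)].
$$

Given $j_0\ge1$, choose $j_1$ with $\sum_{j_0<j\le j_1}y(\lambda^j)\ge\pi$. Start from $A=\theta_p$ and $h=\lambda^{j_1}$, and apply this step $j_1-j_0$ times. The final interval contains $\pi$, so
$$
\Omega_\varphi\big(e^{-\lambda^{j_1}}\big)\le e^{-\lambda^{j_0}}.
$$
As $j_0$ was arbitrary, part (a) follows.

**Part (b).** Suppose (Q) fails. It also fails for $\psi(k)=\varphi(k)+\sqrt k$. By monotonicity, $\sum_j\sqrt{\psi(2^j)/2^j}<\infty$. Put
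$$
\xi_j=\sqrt{2^j\psi(2^j)},\qquad n_j=\lceil6\psi(2^j)\rceil,\qquad
F(\xi)=\prod_{j>j_0}\cos^{2n_j}(\xi/\xi_j).
$$
The product converges locally uniformly because $\sum_jn_j/\xi_j^2<\infty$. Its exponential type is at most
$$
\sum_{j>j_0}\frac{2n_j}{\xi_j}\le14\sum_{j>j_0}\sqrt{\psi(2^j)/2^j}.
$$
Choose $j_0$ so that this is less than $\pi-\theta_p$, and so that $\xi_j\le2^{j-1}$ for all $j>j_0$.

Let $j>j_0$, $k=2^{j-1}$ and $\xi_{j-1}<\xi\le\xi_j$. Then $\xi\le k$ and $\xi^2/k\ge\psi(k)$. Since $\cos x\le e^{-x^2/2}$ on $[0,1]$,
$$
F(\xi)\le\exp(-n_j\xi^2/\xi_j^2)\le\exp(-3\xi^2/k).
$$
In particular $F(\xi)\le e^{-3\sqrt\xi}$, so Lemma 5 applies.

For integers $m\in(\xi_{j-1},\xi_j]$ take $k_m=k$. There are at most $k$ of them. Since $\varphi(k)$ and $J(k,m)$ are each at most $m^2/k$, each such $m$ contributes at most
$$
2k^3e^{-m^2/k}\le2k^3e^{-\sqrt k}
$$
to the cost. Take $k_m=m$ for the finitely many remaining indices. Summing over $j$ shows that $\Gamma:=\Gamma_\varphi(g_F)$ is finite.

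Apply Lemma 3 with this $\Gamma$ to $g^0=0$ and to $g^1=g_F$. The two curves agree on $[0,p]$, so the data distributions are identical. At $1$ they differ by at least $\zeta/(8\Gamma)$, which does not depend on $N$. Each TTE has variance at most $1/(4N)$ about the value of its curve at $1$. Lemma 4 gives $\liminf_NR_N(\varphi)>0$. ∎

*Remark.* The impossibility does not depend on having exceptional units. Averaging either random population gives the deterministic population $Y_i(z)=\mu(|z|/N)$, which is the same for all $i$. By (5), each of its units satisfies (1) on its own, and $\Delta_j\le2\zeta/N$ gives (2). The two averaged populations agree on every assignment within the budget and have different total treatment effects.

### B.3 Proof of Theorem 2

Suppose every $\varphi_{rs}$ satisfies (Q). For fixed $s$, the maximum in Proposition 1 has finitely many terms. Each tends to zero by the proof of Theorem 1(a).

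Conversely, suppose $\varphi_{rs}$ fails (Q). Take $g_F$ and the integers $k_m$ from the proof of Theorem 1(b), applied to $\varphi_{rs}$. Let $g^1$ consist of the terms of $g_F$ with $m\ge1$ and $\varphi_r(k_m)\le\varphi_s(k_m)$. Let $g^0=g^1-g_F$. Then
$$
\Gamma_{\varphi_r}(g^1)+\Gamma_{\varphi_s}(g^0)=\Gamma_{\varphi_{rs}}(g_F)<\infty .
$$
The difference $g^1-g^0$ vanishes on $[0,p]$ and is at least $1$ at $q=1$. By Lemma 4, every procedure has worst-case error bounded away from zero on the union of the two classes. ∎

### B.4 Proof of Theorem 3

Put $y_a=\operatorname{arccosh}e^a$. By (3), $\mathcal E_a$ corresponds to the strip $|\operatorname{Im}\theta|<y_a$. Let $u_a$ be the harmonic measure of $[0,p]$ in $\mathcal E_a\setminus[0,p]$, extended by $1$ on the segment. Then $u_a(1)=\omega(a,p)$.

We first check continuity in $a$. Let $a<a'$. The harmonic measure of $[0,1]$ in $\mathcal E_{a'}$ is $1-|\operatorname{Im}\theta|/y_{a'}$, and it dominates $u_{a'}$. The maximum principle on $\mathcal E_a\setminus[0,p]$ then gives
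$$
0\le\omega(a',p)-\omega(a,p)\le1-y_a/y_{a'}.
$$

**Upper bound.** Fix $0<a''<a'<a$. Every curve in the class with profile $a'k$ is holomorphic on $\mathcal E_{a''}$, and is bounded there by $\sum_ke^{-(a'-a'')k}$. By the two-constants theorem, the modulus of this class is at most $C\delta^{\omega(a'',p)}$.

The candidates are nested. For large $N$, the index $s=\lceil\sqrt N/a\rceil$ is at most $N$ and satisfies $a'k\le\varphi_s(k)\le ak$. Proposition 1 now bounds the error by $N^{-\omega(a'',p)/2+o(1)}$. Let $a''\uparrow a$.

**Lower bound.** Fix $a'>a$ and write $\omega'=\omega(a',p)$. Choose $\beta>0$ with $(1/2+\beta)\omega'<1/2$.

The function $u_{a'}$ is continuous and superharmonic on $\mathcal E_{a'}$, harmonic off $[0,p]$, and zero on the boundary. By the Riesz decomposition theorem (Ransford, 1995),
$$
u_{a'}(z)=\int\mathsf G(z,x)\,d\nu(x),
$$
where $\mathsf G$ is the Green function of $\mathcal E_{a'}$ and $\nu$ is a positive measure on $[0,p]$ of finite mass $|\nu|>0$.

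Choose points $x_{n,i}\in[0,p]$ such that $\nu_n=(|\nu|/n)\sum_{i=1}^n\delta_{x_{n,i}}$ converges weakly to $\nu$. Let $\Phi$ map $\mathcal E_{a'}$ conformally onto the unit disc and be real on the real axis. Define
$$
Q_n(z)=\prod_{i=1}^n\frac{\Phi(z)-\Phi(x_{n,i})}{1-\Phi(x_{n,i})\Phi(z)} .
$$
Then $|Q_n|=\exp(-nU_n/|\nu|)\le1$, where $U_n(z)=\int\mathsf G(z,x)\,d\nu_n(x)$.

Since $\mathsf G(1,\cdot)$ is continuous on $[0,p]$, we have $U_n(1)\to\omega'$. We also have $\liminf_n\inf_{[0,p]}U_n\ge1$. To see this, let $z_n\to z\in[0,p]$ along any subsequence. The kernel $\min(\mathsf G,M)$ is continuous, so
$$
\liminf_nU_n(z_n)\ge\int\min(\mathsf G(z,x),M)\,d\nu(x).
$$
The right side increases to $u_{a'}(z)=1$ as $M\to\infty$.

Taking $n=\lceil(1/2+\beta)|\nu|\log N\rceil$ gives
$$
\sup_{[0,p]}|Q_n|\le N^{-1/2-\beta+o(1)},\qquad|Q_n(1)|=N^{-(1/2+\beta)\omega'+o(1)}.
$$

As a function of $\theta$, $Q_n$ is even, $2\pi$-periodic and bounded by $1$ on $|\operatorname{Im}\theta|<y_{a'}$. Its cosine coefficients are real and satisfy $|\hat g_m|\le2e^{-my_{a'}}$. Let $g$ be the truncation of its expansion at $m\le\log^2N$. The truncation error on $[0,1]$ is smaller than every power of $1/N$. By (6), for large $N$,
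$$
\sup_{[0,p]}|g'|\le N^{-1/2},\qquad|g(1)-g(0)|=N^{-(1/2+\beta)\omega'+o(1)}.
$$

Set $k_m=\lceil k_m^*\rceil$ with $k_m^*=m/\tanh y_a$. The supremum defining $J(k_m^*,m)$ is attained at $y_a$, so $J(k_m^*,m)=my_a-ak_m^*$. Hence $ak_m+J(k_m,m)\le my_a+a$, and
$$
\Gamma_\varphi(g)\le2e^a\sum_mk_m^3e^{-m(y_{a'}-y_a)}.
$$
This is bounded by a constant $\Gamma\ge1$ that does not depend on $N$. Lemma 4 with $g^0=0$ and $g^1=g$ gives $R_N(\varphi)\ge N^{-(1/2+\beta)\omega'+o(1)}$. Let $\beta\downarrow0$ and then $a'\downarrow a$. ∎

### B.5 Proof of Theorem 4

Write
$$
\Lambda(u,v)=\int_u^v\ell(k)\frac{dk}k,\qquad\Theta=\pi\arccos\sqrt p=\frac\pi2(\pi-\theta_p).
$$
We must show that $\Lambda(\log(1/R_N),\log N)\to\Theta$.

The function $\ell$ is slowly varying. Hence $\varphi(k)=k^{1-o(1)}$, and $\varphi(k/\lambda)\sim\varphi(k)/\lambda$ for fixed $\lambda$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) gives $\ell(x)/\ell(k)\le2(k/x)^{1/4}$ for all sufficiently large $x\le k$. Thus $\ell(\varphi(k))=O(\sqrt{\ell(k)})$. It follows that, as $k\to\infty$,
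$$
\Lambda(k,\lambda k)\to0,\qquad
0\le\Lambda(\varphi(k),k)\le\ell(\varphi(k))\log\frac2{\ell(k)^2}\to0. \tag{7}
$$

Condition (Q) says that $\Lambda(1,\infty)=\infty$. So for any constant $c>0$ and large $N$, the equation $\Lambda(u,\log N)=c$ has a solution $u=u_N$. This solution satisfies $u\to\infty$ and, by (7), $u=o(\log N)$.

**Upper bound.** Fix $\eta>0$ and define $u$ by $\Lambda(u,\log N)=\Theta+\eta$. Choose $\lambda>4/c_0$ so large that
$$
\kappa:=\frac{\log(c_0\lambda/4)}{\log\lambda}\quad\text{satisfies}\quad\kappa(\Theta+\eta)>\Theta.
$$

Suppose $|f|\le e^{-\varphi(k)}$ on $[-A,A]$, with $A\ge\theta_p$ and $k$ large. For $l<k$ we have
$$
w_l\le e^{-l\ell(l)^2/2}\le e^{-l\ell(k)^2/2}.
$$
So (4) gives $|f_k|\le k$ on the strip of half-width $\ell(k)$. Apply Lemma 1 with
$$
y=\ell(k),\qquad G=\log k,\qquad H=\varphi(k)-\log2,\qquad x=x(k):=\tfrac2\pi\kappa\,\ell(k)\log\lambda .
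$$
Here $c_0e^{-\pi x/(2y)}=4/\lambda$. For large $k$ we obtain
$$
|f|\le2k\,e^{-4\varphi(k)/\lambda}+e^{-\varphi(k)}\le e^{-\varphi(k/\lambda)}
\quad\text{on }[-A-x(k),A+x(k)]. \tag{8}
$$

Now suppose $\sup_{[0,p]}|\mu|\le N^{-1/3}$. Put $k^{(j)}=\lambda^{-j}(\log N)/3$, and let $n$ be the largest index with $k^{(n)}\ge u$. Since $\varphi(k)\le k$ for large $k$, we can start (8) at $k^{(0)}$ with $A=\theta_p$. After $n$ steps the right endpoint has advanced by
$$
\sum_{j<n}x(k^{(j)})\ge\frac{2\kappa}\pi\Lambda(k^{(n-1)},\lambda k^{(0)})
\ge\frac{2\kappa}\pi\Lambda(\lambda^2u,\log N)=\frac{2\kappa}\pi(\Theta+\eta-o(1)).
$$
This exceeds $\pi-\theta_p$ for large $N$. Hence $\Omega_\varphi(N^{-1/3})\le e^{-\varphi(u)}$.

For large $N$ we have $\varphi(L)\ge\log N$. Proposition 1 then bounds the worst-case error $\bar R_N$ of Algorithm 1 by $4e^{-\varphi(u)}$. By (7),
$$
\limsup_N\Lambda(\log(1/\bar R_N),\log N)\le\Theta+\eta. \tag{9}
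$$

**Lower bound.** Fix $\eta\in(0,\Theta)$. Now choose $u$ and $v$ with
$$
\Lambda(u,\log N)=\Theta-\eta,\qquad\varphi(v)=\log N .
$$
For large $N$ we have $\log N\le v\le\log^2N$, and (7) gives $\Lambda(u,v)=\Theta-\eta+o(1)$. Choose $\beta>0$ with
$$
(1+\beta)\frac2\pi(\Theta-\eta)+2\beta<\pi-\theta_p. \tag{10}
$$
Below, $C$ and $c$ denote positive constants that do not depend on $N$.

*The function $F$.* Let $\rho(t)=t-\sqrt{(t^2-1)_+}$. Using the antiderivative $\sqrt{t^2-1}-\operatorname{arcsec}t$ of $\sqrt{t^2-1}/t$, we find
$$
\int_0^\infty\rho(t)\frac{dt}t=1+\Big(\frac\pi2-1\Big)=\frac\pi2 .
$$
Choose a large $\lambda$, then a small mesh $h>0$, and put $\xi_j=e^{jh}$ for $j\in\mathbb Z$. By uniform convergence of Riemann sums, we can arrange that for every $\xi>0$,
$$
(1+\beta)\frac{2h}\pi\sum_{j:\ \xi/\lambda\le\xi_j\le\lambda\xi}\rho(\xi_j/\xi)\ge1+\frac\beta2. \tag{11}
$$
For the indices with $u/\lambda\le\xi_j\le\lambda v$, set
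$$
x_j=\frac{(1+\beta)h\,\ell(\xi_j)}\pi,\qquad
E_j(\xi)=\frac{\cos\big(x_j\sqrt{\xi^2-\xi_j^2}\big)}{\cosh(x_j\xi_j)},
$$
and define
$$
F(\xi)=\Big(\frac{\sin\beta\xi}{\beta\xi}\Big)^2\prod_jE_j(\xi)^2 .
$$
Each $E_j$ is even, entire of exponential type $x_j$, real on $\mathbb R$, and equal to $1$ at zero. Since $\ell$ is nonincreasing,
$$
h\sum_j\ell(\xi_j)\le\Lambda(e^{-h}u/\lambda,\lambda v)=\Theta-\eta+o(1).
$$
By (10), the type of $F$, which is at most $2\beta+2\sum_jx_j$, is less than $\pi-\theta_p$ for large $N$. So Lemma 5 applies.

*Decay of $F$.* For real $\xi\ge\xi_*>0$, the numerator of $E_j(\xi)$ is at most $\cosh\big(x_j\sqrt{(\xi_j^2-\xi_*^2)_+}\big)$ in absolute value. Therefore
$$
|E_j(\xi)|\le\min\big\{1,\ 2e^{-x_j\xi_*\rho(\xi_j/\xi_*)}\big\}.
$$
For $m\ge u$, take $\xi_*=\min(m,v)$. Use the second bound for the boundedly many indices with $\xi_*/\lambda\le\xi_j\le\lambda\xi_*$, and the first bound for the rest. For the former indices, $\ell(\xi_j)\ge\ell(\lambda\xi_*)=(1-o(1))\ell(\xi_*)$. Hence (11) gives
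$$
F(m)\le Cm^{-2}\exp\{-(1+\beta/3)\,\xi_*\ell(\xi_*)\}\qquad(m\ge u). \tag{12}
$$

*The perturbation.* Let $g$ be the truncation of $g_F$ at $m\le v$. We have $v\ell(v)=2\varphi(v)/\ell(v)\ge2\log N$. By Lemma 5 and (12), $\sup_{[0,p]}|g|\le CN^{-2}$. Also $g(1)\ge1$, since every term of $g_F$ is nonnegative at $q=1$. Using (6), for large $N$,
$$
\sup_{[0,p]}|g'|\le N^{-1/2},\qquad g(1)-g(0)\ge1/2 .
$$

*Its cost.* Take $k_m=\max\{m,\lceil m/\ell(m)\rceil\}$. As $m\to\infty$,
$$
\varphi(k_m)\le\tfrac12k_m\ell(m)^2\sim\tfrac12m\ell(m),\qquad
J(k_m,m)\sim\tfrac12m\ell(m),\qquad\log k_m=o(m\ell(m)).
$$
The $m$th term of the cost is therefore at most $2F(m)\exp\{(1+o(1))m\ell(m)\}$. The terms with $m<u$ sum to at most $e^{o(u)}$, because $F\le1$ and $\ell\to0$. By (12), the terms with $u\le m\le v$ sum to $O(1)$. Hence $\Gamma_\varphi(g)\le e^u$ for large $N$.

Apply Lemma 4 with $g^0=0$, $g^1=g$ and $\Gamma=e^u$. Here $\tau\ge\zeta e^{-u}/16$, which exceeds $10/\sqrt N$ because $u=o(\log N)$. We obtain $R_N\ge ce^{-u}$, and so
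$$
\liminf_N\Lambda(\log(1/R_N),\log N)\ge\Theta-\eta. \tag{13}
$$

Since $R_N\le\bar R_N$ and $\eta$ is arbitrary, (9) and (13) prove both assertions of the theorem. ∎
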